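# Blind-Block Orthogonal Least Squares: A Short Proof of the Recovery Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind-block orthogonal least squares recovers a block sparse spectrum without knowing its sparsity or the noise level. The main theorem of Lu, Xu, Wang and Tian gives a signal-to-noise ratio (SNR) above which the algorithm succeeds with a stated probability. We replace their analysis with a short induction on the largest coefficient block of the residual. Taken literally, their theorem is false. We prove it, with the same SNR threshold and probability, after two amendments. The first is a margin condition, which holds throughout their sparsity range under the Gram matrix bound underlying their analysis. The second is a factor of 2 in the probability, for blocks of length one only. Counterexamples show that neither amendment can be omitted.

## 1. Introduction

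Compressive spectrum sensing (CSS) locates the occupied parts of a wide frequency band from few measurements. Occupied frequencies come in clusters, so greedy methods that select whole blocks are natural. Two such methods are block orthogonal matching pursuit (BOMP) [3] and block orthogonal least squares (BOLS). Their usual stopping rules need the sparsity or the noise variance, which a receiver may not know.

Chen et al. [4] gave a stopping rule for orthogonal matching pursuit that needs neither. Lu, Xu, Wang and Tian carried it over to BOLS and stated a recovery guarantee [1, Theorem 3], for which we know of no other proof. Their argument passes through eigenvalue bounds, bounds on projected columns, an exact recovery condition (ERC) from [2], a cubic inequality and a noisy selection theorem.

Several earlier ideas are used below. Fang and Li [5] analyzed BOMP by absorbing into the signal the part of the noise that lies in the span of the true blocks. Comparing correlations with the largest coefficient is a standard coherence argument [6]. For blocks of length one, Herzet et al. [7, 8] obtained sharp coherence conditions for orthogonal least squares by estimating inner products of projected columns. Kallummil and Kalyani [9] used the scale-free law of Gaussian residuals to analyze other blind rules.

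The contributions are as follows.

1. One deterministic lemma shows that BOLS selects correctly and stops at the right time. It rests on a cancellation: previously selected blocks have small coefficients in the residual, and this saving pays for the orthogonalization in BOLS. No ERC, normalization matrix or cubic inequality is needed.
2. Two events, neither depending on the iteration, then give a guarantee under Gaussian noise (Theorem 1). The amended theorem of [1] follows by comparing constants (Theorem 2).
3. Explicit examples show why the statement in [1] must be amended.

Section 2 fixes the notation, Section 3 states the guarantees, Section 4 gives the counterexamples and Section 5 concludes. The central argument is in Appendix A.

## 2. Preliminaries

### 2.1. Notations and Assumptions

The matrix $\mathbf D\in\mathbb R^{m\times n}$, $n>m$, consists of blocks $\mathbf D[i]$ of $d$ columns. Vectors in $\mathbb R^n$ are divided accordingly. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\mathbf z\|_{2,\infty}=\max_i\|\mathbf z[i]\|$. The orthogonal projection onto the span of the blocks indexed by $S$ is $\mathbf P_S$, and $\mathbf P_S^\perp=\mathbf I-\mathbf P_S$.

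As in Lemmas 1–3 of [1], on which its theorem rests, each block has orthonormal columns (the assumption $\nu=0$ there).

### 2.2. Compressive Spectrum Sensing

We observe
$$\mathbf y=\mathbf D\mathbf x+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_m),$$
where $\mathbf x$ has $k\ge1$ nonzero blocks, indexed by $T$. Given a threshold $\tau>0$, the algorithm B-BOLS-CSS starts from $S=\emptyset$ and repeats two steps.

1. Put $\mathbf r=\mathbf P_S^\perp\mathbf y$. If $\|\mathbf D^\top\mathbf r\|_{2,\infty}\le\tau\|\mathbf r\|$, return $S$ and the least squares estimate on $S$.
2. Otherwise, add to $S$ an index $j\notin S$ minimizing $\|\mathbf P_{S\cup\{j\}}^\perp\mathbf y\|$.

The algorithm *succeeds* if it returns $S=T$.

### 2.3. Definitions

**Definition 1.** Let $a=\max_{i\ne j}\|\mathbf D[i]^\top\mathbf D[j]\|$. The block-coherence is $\mu_B=a/d$. For a parameter $\xi>0$, put $s=\xi\mu_B$. The threshold is $\tau=\sqrt d\,s$.

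**Definition 2.** Put
$$\lambda=1-\max_{i\in T}\sum_{l\in T\setminus\{i\}}\|\mathbf D[i]^\top\mathbf D[l]\|,\qquad \lambda_0=1-(k-1)a,$$
so that $\lambda_0\le\lambda\le1$. When $ka<\lambda$ and $k\tau^2<\lambda$, put
$$\theta=\min\Big\{\lambda-ka,\ \sqrt{\lambda(\lambda-k\tau^2)}\Big\}.$$

**Definition 3.** As in [1], $\mathrm{SNR}_{\min}$ is the minimum of $x_q^2/(m\sigma^2)$ over the $kd$ entries of the blocks in $T$. We also write
$$M=\sqrt{m+2\sqrt{m\log m}},\qquad \psi(u)=\sqrt{2\pi}\,u\,e^{u^2/2}.$$

We use the standard bound [10, Lemma 5.1]
$$\Pr\{\|\boldsymbol\epsilon\|>\sigma M\}\le 1/m. \tag{1}$$

## 3. Recovery Analysis for BOLS with Blind Stopping

We first treat an arbitrary noise vector, then Gaussian noise, and finally the constants of [1].

### 3.1. Recovery Condition in the Deterministic Scenario

Expanding $\|\mathbf D\mathbf z\|^2$ and using $2\|\mathbf z[i]\|\,\|\mathbf z[l]\|\le\|\mathbf z[i]\|^2+\|\mathbf z[l]\|^2$ gives
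$$\|\mathbf D\mathbf z\|^2\ge\begin{cases}\lambda\|\mathbf z\|^2&\text{if $\mathbf z$ is supported on $T$},\\ (1-ta)\|\mathbf z\|^2&\text{if $\mathbf z$ is supported on $t+1$ blocks}.\end{cases} \tag{2}$$
Following [5], write
$$\mathbf y=\mathbf D\tilde{\mathbf x}+\mathbf w,\qquad \mathbf w=\mathbf P_T^\perp\boldsymbol\epsilon,$$
where $\tilde{\mathbf x}$ is the least squares estimate on $T$.

**Lemma 1.** *Suppose that $ka<\lambda$ and $k\tau^2<\lambda$. The algorithm succeeds whenever*
$$\|\mathbf D^\top\mathbf w\|_{2,\infty}\ \le\ \tau\|\mathbf w\|\ <\ \theta\min_{i\in T}\|\tilde{\mathbf x}[i]\|. \tag{3}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Take $\boldsymbol\epsilon=\mathbf 0$ and $\tau$ small. Then BOLS recovers every block $k$-sparse signal if $(2k-1)d\mu_B<1$. This is the condition known for BOMP [3], and Section 4.1 shows that it is sharp.

### 3.2. Recovery Condition in the Gaussian Scenario

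The first inequality in (3) depends only on the direction of $\mathbf w$, which is uniform in a space of dimension $N=m-kd$.

**Lemma 2.** *Suppose that $ka<\lambda$ and $\tau<1$. The first inequality in (3) fails with probability at most*
$$q=\begin{cases}n\,e^{-(N-2)s^2},&d\ge2,\\ 2n/\psi\big(s\sqrt{N-1}\big),&d=1.\end{cases}$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *Suppose that $ka<\lambda$, $k\tau^2<\lambda$ and*
$$\min_{i\in T}\|\mathbf x[i]\|>\sigma M\sqrt{\frac1\lambda+\frac{\tau^2}{\theta^2}}. \tag{4}$$
*Then the algorithm succeeds with probability at least $1-1/m-q$.*

*Proof.* Since $\mathbf D(\tilde{\mathbf x}-\mathbf x)=\mathbf P_T\boldsymbol\epsilon$, (2) and the Cauchy–Schwarz inequality give
$$\|\tilde{\mathbf x}-\mathbf x\|+\frac\tau\theta\|\mathbf w\|\le\frac{\|\mathbf P_T\boldsymbol\epsilon\|}{\sqrt\lambda}+\frac\tau\theta\|\mathbf P_T^\perp\boldsymbol\epsilon\|\le\|\boldsymbol\epsilon\|\sqrt{\frac1\lambda+\frac{\tau^2}{\theta^2}}.$$
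By (4), the second inequality in (3) therefore holds when $\|\boldsymbol\epsilon\|\le\sigma M$. Now apply (1) and Lemmas 1 and 2. ∎

### 3.3. The Guarantee for B-BOLS-CSS

Let $\mu$ be the largest absolute inner product of two distinct columns of $\mathbf D$. The statement in [1] uses the root $\mathcal C$, given by Cardano's formula, of the cubic
$$Q(z)=zd\mu^2(2-za)\big(1+(z-1)a\big)-\big(2-(3z-1)a\big)\big(1-(z-1)d\mu\big)^2.$$
Its other constants are
$$\mathcal B=\Big(1-\frac{kd\mu^2(2-\lambda_0)}{(1-(k-1)d\mu)^2}\Big)^{-1},\qquad \gamma=\frac{2\mathcal Bka}{2-(k-\mathcal B)a},\qquad \kappa=\lambda_0-\sqrt k\,\tau(2-\lambda_0),$$
$$L=m-\mathcal C,\qquad \eta=\sqrt{4L-2}-\sqrt{L+2\sqrt{L\log L}}.$$
The symbol $\mathcal Y$ in that statement stands for $\mathcal B$, as its proof shows. We adopt the sign conventions used in that proof:
$$\mathcal B\ge1,\qquad 0<\gamma<1,\qquad \kappa>0,\qquad L\ge1,\qquad \eta>0. \tag{5}$$

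**Theorem 2** (Theorem 3 of [1], amended). *Suppose that $k<\mathcal C$, with the conventions (5), and that*
$$\lambda-ka\ \ge\ \frac{\tau\lambda_0(1-\gamma)}{\sqrt3\,d}. \tag{6}$$
*If*
$$\mathrm{SNR}_{\min}>\frac{M^2}{m}\,\Gamma,\qquad \Gamma=\max\Big\{\frac{4d}{\lambda_0^2(1-\gamma)^2},\ \frac{\tau^2}{\kappa^2}\Big\}, \tag{7}$$
*then the algorithm succeeds with probability greater than*
$$1-\frac{\mathcal C}{m}-\frac1{m-\mathcal C}-\frac{c_d\,n}{\psi(\xi\mu_B\eta)}, \tag{8}$$
*where $c_d=1$ for $d\ge2$ and $c_1=2$.*

*Proof.* This is a special case of Theorem 1. The constants are compared in Appendix C. ∎

The statement in [1] omits (6) and has $c_1=1$.

**Remark 2.** The form of $\gamma$ is taken in [1] from [2]. Its denominator corresponds to the Gram matrix bound
$$1-\lambda\le(k-\mathcal B)a/2. \tag{9}$$
Lemma 4 of [2] asserts a bound of this form only for Gaussian matrices, and only with a certain probability. It is missing from the hypotheses in [1].

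If (9) holds, then $\lambda\ge\mathcal Bka/\gamma\ge ka/\gamma$, so $\lambda-ka\ge\lambda_0(1-\gamma)$. As $\kappa>0$ forces $\tau<1$, (6) follows. Thus, under (9), Theorem 2 covers the whole sparsity range of [1].

**Remark 3.** Without (9), condition (6) still holds for every support if
$$(2k-1)d\mu_B\le1-\xi\mu_B/\sqrt{3d}.$$
We do not claim that the margin in (6) is the smallest possible. For smaller positive margins, Theorem 1 still gives recovery at the signal level (4).

## 4. Counterexamples to the Unamended Statement

We adapt the simplex example of Cai, Wang and Xu [11]. Fix $d\ge1$ and $a\in[1/10,1/9]$. In three mutually orthogonal spaces, take

- unit vectors $\mathbf b_1,\dots,\mathbf b_{10}\in\mathbb R^{10}$ with pairwise inner products $-a$;
- unit vectors $\mathbf b_{11},\dots,\mathbf b_{21}\in\mathbb R^{10}$ with pairwise inner products $-1/10$;
- an orthonormal basis $\mathbf b_{22},\dots,\mathbf b_{n/d}$.

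Give each index $i$ a further $d-1$ coordinates of its own. Let $\mathbf D[i]$ be an orthonormal basis for the span of these coordinates and $\mathbf b_i$, chosen so that $\mathbf D[i]\mathbf 1=\sqrt d\,\mathbf b_i$.

Then $m=n-1$, and $\mathbf D[i]^\top\mathbf D[j]=\langle\mathbf b_i,\mathbf b_j\rangle\mathbf 1\mathbf 1^\top/d$ for $i\ne j$. Hence $\mu=\mu_B=a/d$. For $a=1/9$,
$$9^4Q(z)=z(z+8)(18-z)/d+9(3z-19)(z-10)^2.$$
This is negative at $5$, concave on $(-\infty,19/3]$ and positive on $[19/3,\infty)$. So $Q$ has a single real root, which is simple, and $5<\mathcal C<19/3$.

### 4.1. The Margin Condition

Take $a=1/9$, $k=5$ and $\tau=1/10$. Then $\kappa>0$ and $\mathcal B=(1-13/(45d))^{-1}<13/9$, which gives $0<\gamma<1$. The bound (8) tends to $1$ as $n\to\infty$. Fix $n$ so large that (5) holds and (8) exceeds $0.9$.

Let $\mathbf x$ equal $c\mathbf 1$ on blocks $1,\dots,5$, and let $\mathbf x'$ equal $-c\mathbf 1$ on blocks $6,\dots,10$, with $c$ large enough for (7). Then
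$$\|\mathbf D\mathbf x-\mathbf D\mathbf x'\|^2=10dc^2(1-9a)=0.$$
No algorithm can identify both supports with probability above $1/2$. So Theorem 3 of [1] fails for every block length.

Now decrease $a$ slightly. The hypotheses of [1] persist by continuity, and the two laws of $\mathbf y$ remain arbitrarily close in total variation. Thus adding only $(2k-1)d\mu_B<1$ would not repair the statement.

The convention $\kappa>0$ is also needed. For $\tau>1$ the algorithm stops at once, although the threshold (7) is finite and (8) tends to $1$.

### 4.2. The Factor 2 for Blocks of Length One

Take $a=1/9$, $d=k=1$ and $T=\{22\}$. Choose $\xi$ so that $u=s\eta$ satisfies $\psi(u)=4n$, and let $n\to\infty$. Then $u^2\sim2\log n$ and $\tau\to0$, so (5) and (6) hold. With $c_1=1$, the bound (8) would tend to $3/4$.

Success requires $|\langle\mathbf b_j,\boldsymbol\epsilon\rangle|\le\tau\|\boldsymbol\epsilon\|$ for all $j\ge23$. Outside the event in (1), this forces $n-22$ independent standard normal variables to have absolute value at most $uM/\eta=u+o(1/u)$. Each violates this bound with probability $(2+o(1))/\psi(u)$. At every SNR, the success probability is therefore at most $e^{-1/2}+o(1)<3/4$.

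## 5. Conclusion

Both the selection step and the blind stopping rule of BOLS are controlled by the largest coefficient block of the residual. This reduces the recovery analysis to the two inequalities in (3). It also yields the SNR threshold and probability of [1], subject to two amendments without which that statement fails.

## Appendix A. Proof of Lemma 1

We show that, from any $S\subsetneq T$, the algorithm does not stop and selects an index in $T$. It then reaches $S=T$, where $\mathbf r=\mathbf w$, and stops by (3).

Let $t=|S|$. The residual is $\mathbf r=\mathbf D\mathbf z+\mathbf w$, where $\mathbf z$ is supported on $T$ and agrees with $\tilde{\mathbf x}$ on $T\setminus S$. Let $\mathbf z[i]$ be a block of largest norm $Z$. By (3), $\tau\|\mathbf w\|<\theta Z$. Since $\mathbf w$ is orthogonal to the blocks in $T$,
$$\|\mathbf D[l]^\top\mathbf r-\mathbf z[l]\|\le(1-\lambda)Z\qquad(l\in T).$$
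Apply this to $l=i$, and to $l\in S$, where $\mathbf D[l]^\top\mathbf r=\mathbf 0$. We get
$$\|\mathbf D[i]^\top\mathbf r\|\ge\lambda Z>0,\qquad \sum_{l\in T}\|\mathbf z[l]\|\le(k-t)Z+t(1-\lambda)Z=(k-t\lambda)Z. \tag{10}$$
In particular, $i\notin S$.

*The algorithm does not stop.* Put $\rho=\|\mathbf D^\top\mathbf r\|_{2,\infty}$, so that $Z\le\rho/\lambda$. From $\|\mathbf r\|^2=\langle\mathbf z,\mathbf D^\top\mathbf r\rangle+\|\mathbf w\|^2$ we obtain
$$\tau^2\|\mathbf r\|^2<k\tau^2Z\rho+\theta^2Z^2\le\Big(\frac{k\tau^2}{\lambda}+\frac{\theta^2}{\lambda^2}\Big)\rho^2\le\rho^2.$$

*The algorithm selects an index in $T$.* Adding $j$ to $S$ lowers the squared residual norm by $\|\mathbf p_j\|^2$, where $\mathbf p_j=\mathbf P_{S\cup\{j\}}\mathbf r$. Since $\mathbf D[i]$ has orthonormal columns, $\|\mathbf p_i\|\ge\|\mathbf D[i]^\top\mathbf r\|\ge\lambda Z$.

For $j\notin T$, write $\mathbf p_j=\mathbf D\mathbf v$ with $\mathbf v$ supported on $S\cup\{j\}$. Note that $0<1-ta\le1$. By (2),
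$$\|\mathbf p_j\|^2=\langle\mathbf p_j,\mathbf r\rangle=\langle\mathbf v[j],\mathbf D[j]^\top\mathbf r\rangle\le\frac{\|\mathbf p_j\|}{\sqrt{1-ta}}\,\|\mathbf D[j]^\top\mathbf r\|.$$
Also, $\|\mathbf D[j]^\top\mathbf w\|<(\lambda-ka)Z$ by (3). Together with (10), this gives
$$(1-ta)\|\mathbf p_j\|\le\|\mathbf D[j]^\top\mathbf r\|<a(k-t\lambda)Z+(\lambda-ka)Z=(1-ta)\lambda Z.$$
Hence $\|\mathbf p_j\|<\lambda Z\le\|\mathbf p_i\|$, and $j$ is not selected. ∎

## Appendix B. Proof of Lemma 2

By (2), any $k+1$ blocks are linearly independent, so $N\ge d$. The vector $\mathbf g=\mathbf w/\|\mathbf w\|$ is uniform on the unit sphere of the range of $\mathbf P_T^\perp$. Let $g_1,\dots,g_N$ be its coordinates in an orthonormal basis.

If $\mathbf U$ has $p\le N$ orthonormal columns, then $\mathbf P_T^\perp\mathbf U$ has norm at most $1$ and rank at most $p$. So $\|\mathbf U^\top\mathbf g\|^2$ is stochastically at most $g_1^2+\dots+g_p^2$.

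Let $d\ge2$. We may assume $N\ge3$, since otherwise $q\ge1$. If $\|\mathbf D[j]^\top\mathbf g\|^2>ds^2$, then by averaging, one of the $d$ cyclically consecutive pairs $\mathbf U$ of columns of $\mathbf D[j]$ has $\|\mathbf U^\top\mathbf g\|^2>2s^2$. There are $n$ pairs in all. As $g_1^2+g_2^2$ has the law $\mathrm{Beta}(1,(N-2)/2)$, each pair contributes probability at most
$$(1-2s^2)^{(N-2)/2}\le e^{-(N-2)s^2}.$$

Let $d=1$. We may assume $N\ge2$, since otherwise $q=\infty$. The density of $g_1$ is $A(1-x^2)^{(N-3)/2}$, where $A\le\sqrt{(N-1)/(2\pi)}$ by log-convexity of the gamma function. Each of the $n$ columns thus contributes probability at most
$$2A\int_s^1\frac xs(1-x^2)^{(N-3)/2}\,dx=\frac{2A(1-s^2)^{(N-1)/2}}{s(N-1)}\le\frac{2}{\psi(s\sqrt{N-1})}.\qquad∎$$

## Appendix C. Proof of Theorem 2

*The SNR threshold.* Put $\omega=\sqrt k\,\tau$. Then $0<\kappa\le\lambda_0-\omega$, so $k\tau^2<\lambda$. Condition (6) gives $ka<\lambda$. By (7), $\|\mathbf x[i]\|^2>\sigma^2M^2d\,\Gamma$ for $i\in T$. Since $1/\lambda\le\Gamma/4$, (4) follows once we show $\tau^2/\theta^2\le3d\,\Gamma/4$.

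If $\theta=\lambda-ka$, this is immediate from (6). Otherwise $\theta^2\ge\lambda_0^2-\omega^2$, and there are two cases.

- If $\omega\le\lambda_0/2$, then $\tau^2/\theta^2\le1/3\le\Gamma/3$.
- If $\omega>\lambda_0/2$, then $\theta^2\ge3(\lambda_0-\omega)^2\ge3\kappa^2$, so again $\tau^2/\theta^2\le\Gamma/3$.

*The probability.* Put $u=s\eta$. Since $\mathcal C>1$, it suffices to prove $q\le c_dn/\psi(u)$. We may assume $\psi(u)>n$, because otherwise (8) is negative. First,
$$\eta^2\le\max\{1,L-1\}\le m-k-1. \tag{11}$$
Indeed, $L<5/4$ gives $\eta<\sqrt3-1$, while $L\ge5/4$ gives $\eta\le\sqrt{4L-2}-\sqrt{L+1}\le\sqrt{L-1}$. The second inequality in (11) holds because the integer $m-k$ exceeds $L\ge1$. This settles the case $d=1$.

Let $d\ge2$ and put $R=(m-2)/\eta^2$. Then $(N-2)s^2=Ru^2-k\tau^2>Ru^2-1$. It therefore suffices to show
$$R\ge f(u):=\frac{1+\log\psi(u)}{u^2},$$
where $f$ is decreasing for $u\ge1$. By (11), $R\ge1$. If $n\ge108$, then $\psi(u)>n$ gives $u>2.4$, and $f(2.4)<1$ finishes the proof.

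It remains to check $n\le107$, where $L<106$. Since $N\ge d$, we have $n\ge3d\ge6$ and hence $u>1.18$. As $ds^2<1$, we get $\eta^2>2u^2>2$, so $L>3$ by (11). The definition of $\eta$ and the bound $L<m-1$ give
$$\eta^2\le\big(m-\tfrac32\big)H(L),\qquad H(L)=\Big(2-\sqrt{1+2\sqrt{(\log L)/L}}\Big)^2,$$
and $H$ is increasing for $L\ge3$. Using $\psi(u)>n>m>L+1$, we obtain:

| Range | $m\ge$ | $u>$ | $H(L)<$ | $R>$ | $f(u)<$ |
|---|---|---|---|---|---|
| $3<L\le12$ | 5 | 1.18 | 0.39 | 2.1 | 2 |
| $12<L<106$ | 14 | 1.6 | 0.66 | 1.45 | 1.44 |

In both ranges $R>f(u)$. ∎
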